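# What an extra stage buys: worst-case and limiting performance of $k$-LRU under Che's approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of the optimal hit probability $k$-LRU retains when the popularity law is arbitrary. We work under Che's approximation, without assuming independence among the stages. For independent requests and $k\ge2$ stages of equal size, the worst-case fraction is $(1+o(1))\ln k/\ln(k+1/h)$ as $k+1/h\to\infty$, where $h$ is the hit probability of LFU. Plain LRU retains only a fraction $(1+o(1))h$ as $h\to0$. For stages of non-decreasing sizes in fixed ratios, the leading term as $h\to0$ depends on the sizes only through a harmonic sum. We also determine the limit $k\to\infty$ under renewal traffic whose inter-request tails have convergent ratios. With distinct request rates it is LFU for Poisson requests, but a water-filling allocation for Pareto inter-request times.

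## I. Introduction and paper contributions

A cache placed in a router or at the edge of a content delivery network holds a tiny part of the catalogue. Most requests reaching it are for objects that are not worth storing, so its performance depends heavily on what it refuses to insert.

The $k$-LRU policy of Martina, Garetto and Leonardi [1] addresses this problem by placing $k-1$ LRU lists of object names in front of the cache. It needs no knowledge of the traffic. Their study reports that the second stage brings much of the gain and that tuning the sizes of the lists appears to bring little. It also states that the policy tends to LFU as $k\to\infty$.

A policy meant for unknown traffic invites a question that, to our knowledge, has not been asked: *how much of the optimal hit probability do $k$ stages secure against every popularity law?* We answer it under Che's approximation. Let $h$ be the hit probability of LFU. Under the Independent Reference Model (IRM) we prove that:

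i) with $k\ge2$ equal stages, the worst-case hit probability is
$$(1+o(1))\,h\,\frac{\ln k}{\ln(k+1/h)}\qquad\text{as }k+1/h\to\infty,$$
whereas for LRU it is $(1+o(1))h^2$ as $h\to0$;

ii) with sizes $C_1\le\dots\le C_k$ in fixed ratios and $h\to0$, the same formula holds with $k$ replaced by $\sum_j C_k/C_j$;

iii) two equal stages are already asymptotically optimal for Zipf's law with exponent in $(0,1)$, when the cache is large but small relative to the catalogue. For some other laws, adding a stage lowers the hit probability.

We then identify the limit $k\to\infty$ for equal stages under renewal traffic with convergent tail ratios. This corrects the convergence theorem of [1].

All these results follow from one identity, equation (3), which links the hit probabilities of an object at the different stages. They are theorems about Che's model. We make no claim about the exact dynamics of a finite cache.

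## II. System assumptions

### A. Traffic model

There are $M$ objects, requested according to independent stationary renewal processes with rates $\lambda_1\ge\dots\ge\lambda_M>0$, where $\sum_m\lambda_m=1$. The inter-request time of object $m$ has a continuous cdf $F(m,t)$, with $0<F(m,t)<1$ for $t>0$. The cdf of its age is
$$\hat F(m,t)=\lambda_m\int_0^t(1-F(m,s))\,ds .$$
IRM is the case $F(m,t)=1-e^{-\lambda_mt}$.

### B. Policies

The $k$-LRU policy has stages $1,\dots,k$ of sizes $C_1\le\dots\le C_k=C<M$, each with LRU eviction. Stage $k$ is the physical cache, and the others store only names. A request stores or refreshes its object in stage $j$ if $j=1$, or if it finds the object in stage $j$ or $j-1$. The standard version has *equal sizes*, $C_j=C$ for all $j$.

Our benchmark is LFU, which permanently stores objects $1,\dots,C$ and is optimal under IRM. Its hit probability is
$$h=\lambda_1+\dots+\lambda_C .$$

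## III. The Che approximation for $k$-LRU

Che's approximation [3], [4] lets an object leave stage $j$ when it has not been requested for a constant time $T_j$. The constants are fixed by $\sum_m p_{\rm in}(j,m)=C_j$, where $p_{\rm in}(j,m)$ is the time-average probability that $m$ is in stage $j$.

Let $p_j(m)$ be the probability that a request for $m$ finds it in stage $j$. The hit probability of $k$-LRU is $h_k=\sum_m\lambda_mp_k(m)$. We write $F_j=F(m,T_j)$ and $\omega_j=p_j/(1-p_j)$, omitting $m$ when it is clear.

### A. A harmonic identity

The ordering of the timers and the hit probabilities in this model were obtained by Gast and Van Houdt [5]. We derive them again in the form that we need.

**Lemma 1.** *The timers exist, are unique, and satisfy $T_1<T_2<\cdots$. Moreover,*
$$\omega_j=\frac{F_j}{(1-F_j)\,n_j},\qquad p_{\rm in}(j,m)=\frac{\hat F(m,T_j)}{F_j+n_j(1-F_j)},\tag{1}$$
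*where*
$$n_1=1,\qquad n_{j+1}=1+\frac{n_j}{F_j}=n_j+\frac1{p_j}.\tag{2}$$
*Consequently,*
$$\frac{1-p_j}{1-F_j}=\sum_{i=1}^{j}\frac{p_j}{p_i}.\tag{3}$$

*Proof.* Suppose $T_1\le\dots\le T_j$, so that a gap longer than $T_j$ removes the object from stages $1,\dots,j$. Starting from that state, let $n_j$ be the mean number of requests up to and including the one that inserts the object in stage $j$.

To reach stage $j+1$, the object must enter stage $j$ and then be requested within $T_j$. A failure restarts the process. Hence $n_{j+1}=1+n_j/F_j$.

A cycle of stage $j$ contains on average $n_j$ misses and $F_j/(1-F_j)$ hits, which gives $\omega_j$. Just after a request the object is in stage $j$ with probability $p_j/F_j$, so $p_{\rm in}(j,m)=\hat F(m,T_j)\,p_j/F_j$. This proves (1).

The occupancy of stage $j$ is pathwise non-decreasing in $T_j$. At $T_j=T_{j-1}$ it is below $C_{j-1}\le C_j$, by (1) and $n_j>n_{j-1}$. From there it increases continuously and strictly to $M$. The claims on the timers follow by induction, the case $j=1$ being immediate.

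Finally, (1) gives $1/p_j=1+n_j(1-F_j)/F_j=n_{j+1}-n_j$, so $n_j=1+\sum_{i=1}^{j-1}1/p_i$. Multiplying $1/(1-F_j)=1+n_j\omega_j$ by $1-p_j$ yields (3). ∎

For $k=2$ this is the refined model of [1].

### B. Consequences under IRM

Under IRM we have $p_{\rm in}(j,m)=p_j(m)$, hence $h_k\le h$. Also $C_1=\sum_m(1-e^{-\lambda_mT_1})\le T_1$. From (1), and from $n_j\ge1/p_1$ for $j\ge2$,
$$\omega_j=\frac{e^{\lambda_mT_j}-1}{n_j},\qquad p_j\le p_1\,(e^{\lambda_mT_j}-1)\quad(j\ge2).\tag{4}$$
By (2), $n_j$ is non-increasing in $\lambda_m$. Thus both $p_j$ and $\omega_j/\lambda_m$ are non-decreasing in $\lambda_m$.

Unrolling (2) gives $n_k=\sum_{i=1}^k\prod_{j=i}^{k-1}F_j^{-1}$. Therefore, for $k\ge2$,
$$\frac{B(\lambda_m)}{p_1}\le n_k\le B(\lambda_m)\Big(k-1+\frac1{p_1}\Big),\qquad B(\lambda)=\prod_{j=2}^{k-1}\frac1{1-e^{-\lambda T_j}}.\tag{5}$$

The next lemma says that whatever occupies a deep stage is, on average, popular on the time scale of that stage.

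**Lemma 2.** *Assume IRM. For a non-empty set $L$ of objects, let $W_j=\sum_{m\in L}p_j(m)$ and $\mu_j=\sum_{m\in L}\lambda_mp_j(m)/W_j$. Then*
$$\mu_jT_j\ge\ln\sum_{i=1}^j\frac{W_j}{W_i},\tag{6}$$
*and, for $k\ge2$,*
$$\mu_kT_k\ge\ln\frac{W_k}{W_1}+\ln B(\mu_k).\tag{7}$$

*Proof.* Each $P_i=p_i/W_i$ is a probability distribution on $L$. Put $a_i=W_j/W_i$ and $a=\sum_{i\le j}a_i$. By (3) and concavity of the logarithm,
$$\lambda_mT_j\ge\ln\sum_{i\le j}a_i\frac{P_j(m)}{P_i(m)}\ge\ln a+\sum_{i\le j}\frac{a_i}{a}\ln\frac{P_j(m)}{P_i(m)}.$$
Averaging under $P_j$ gives (6), because relative entropies are non-negative.

By (4) and (5), $e^{\lambda_mT_k}\ge n_kp_k\ge B(\lambda_m)p_k/p_1$. Take logarithms and average under $P_k$. Since $\ln B$ is convex, the same argument gives (7). ∎

**Remark:** With equal sizes and $L$ the whole catalogue, (6) reads $\mu_kT_k\ge\ln k$, however small the cache is. So $\lambda_mT_k$ cannot be treated as uniformly small for $k\ge2$, as it is in the small-cache expansion of [1].

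## IV. Worst-case performance under IRM

We fix the sizes and $h\in(0,1)$, and let the catalogue and the popularity law vary. The bad cases will be *two-class laws*, with $C$ hot objects of rate $\lambda=h/C$ and $J$ background objects of rate $\delta=(1-h)/J\le\lambda$.

### A. Stages of equal size

**Theorem IV.1.** *Consider $k$-LRU with equal sizes under IRM and Che's approximation. Let $N=k+1/h$.*

*i) For every $\eta\in(0,1)$ there is a constant $A(\eta)$ such that, for all $k\ge2$, all $C$ and all popularity laws,*
$$h_k\ge(1-\eta)^2\,h\,\frac{\ln k}{\ln N+A(\eta)}.$$

*ii) For every $\varepsilon>0$ there is $N_0$ such that, for all $k\ge2$, $C$ and $h$ with $N\ge N_0$, some two-class law has*
$$h_k\le(1+\varepsilon)\,h\,\frac{\ln k}{\ln N}.$$

Appendix A proves i) and Appendix B proves ii). In particular, fix $\theta\in(0,1)$ and let $h\to0$. The least number of stages that secures a fraction $\theta$ of the optimum against every law is then $h^{-\theta+o(1)}$.

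### B. Stages of different sizes

Define the *effective number of stages* as
$$K=\sum_{j=1}^k\frac{C}{C_j}\ge k .$$

**Theorem IV.2.** *Consider $k$-LRU with $k\ge2$ and $C_1\le\dots\le C_k=C$, under IRM and Che's approximation.*

*i) For every $\eta\in(0,1)$ and every popularity law,*
$$h_k\ge(1-\eta)^2\,h\,\frac{\ln K}{\ln\big(2eK/(\eta^2h)\big)}.$$

*ii) For every $\varepsilon>0$ there is $h_0>0$, independent of $k$ and of the sizes, such that for each $h\le h_0$ some two-class law has*
$$h_k\le(1+\varepsilon)\,h\,\frac{\ln K}{\ln(1/h)}.$$

The proof is also in Appendices A and B. The two bounds match whenever $\ln K=o(\ln(1/h))$. In this regime the lists combine like capacitors in series. A single list of $C/(k-1)$ names gives the same leading-order guarantee as $k-1$ lists of $C$ names each. This comparison concerns the steady state only, and says nothing about the speed of adaptation.

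### C. Comparison with other policies

We use the models of [1] for the other policies. They are recalled, together with the proof, in Appendix C.

**Proposition 1.** *Under IRM and Che's approximation, as $h\to0$, the worst-case hit probability is:*

*i) $(1+o(1))h^2$ for LRU;*

*ii) at most $(1+o(1))h^2$ for FIFO, RANDOM, and $q$-LRU with fixed $q$;*

*iii) at most $(2+o(1))h^{3/2}$ for 2-RANDOM with equal sizes.*

Thus 2-LRU loses only a logarithmic factor against LFU. Removing its filter, or replacing LRU eviction by random eviction, makes the loss polynomial.

### D. Further insights

Zipf's law is far from the worst case. This helps to explain why stages beyond the second add so little in the experiments of [1].

**Proposition 2.** *Assume IRM, Che's approximation and equal sizes. Let $\lambda_m\propto m^{-\alpha}$ with $0<\alpha<1$, and let $C\to\infty$ with $C/M\to0$. Then $h_1/h\to0$, while $h_k/h\to1$ for every fixed $k\ge2$.*

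On the other hand, an additional stage does not always help.

**Proposition 3.** *Assume IRM, Che's approximation and equal sizes $C=3$. Take one object of weight 4, three of weight 2 and $J$ of weight 1, with rates proportional to the weights. For all large $J$ and $k=\lfloor J^{3/4}\rfloor$, we have $h_{k+1}<h_k$.*

The decrease in this example is very small, but it rules out monotonicity in $k$. The two proofs are in Appendices D and E.

## V. Many stages under renewal traffic

We now fix the catalogue and let $k\to\infty$.

**Theorem V.1.** *Consider $k$-LRU with equal sizes under Che's approximation and the renewal traffic of Section II. Suppose that, for some positive function $G$, the limits*
$$w_m=\lim_{t\to\infty}\frac{1-F(m,t)}{G(t)}\in[0,\infty]$$
*exist and satisfy $\sum_m(1-w_m)^+=C$. Then $p_k(m)$ and $p_{\rm in}(k,m)$ both tend to $(1-w_m)^+$.*

The proof is in Appendix F.

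A suitable $G$ exists whenever the ratio of any two tails has a limit in $[0,\infty]$. Order the objects from the lightest tail to the heaviest, and consider those in positions $C$ and $C+1$. If their tails are of the same order, take the appropriate multiple of either one. Otherwise take the geometric mean of the two.

Two cases are of particular interest:

- **IRM** with $\lambda_C>\lambda_{C+1}$. Every $w_m$ is $0$ or $\infty$, and the limit is LFU.
- **Pareto** traffic, with $1-F(m,t)=(1+\lambda_mt/(\gamma-1))^{-\gamma}$ and $\gamma>1$. The limit is
$$\big(1-(\lambda^*/\lambda_m)^\gamma\big)^+,$$
where $\lambda^*$ makes these values sum to $C$. No object is cached with probability tending to one.

**Remark:** Pareto traffic satisfies the hypotheses of the theorem on convergence to LFU in [1]. That theorem is stated for a recursion that treats adjacent stages as independent. Under IRM the recursion reads $\omega_j=(e^{\lambda_mT_j}-1)\,p_{j-1}$, and it does not converge to LFU either. Indeed, $p_j(1)\to1$ would force $T_j\to\infty$. Then $p_j(M)\to0$ would give $p_j(M)/p_{j-1}(M)\to\infty$, which is impossible. Theorem V.1 recovers the intended conclusion under IRM by dropping the independence assumption.

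## VI. Related work

The $k$-LRU policy was proposed in [1] as an extension of 2Q [2]. The timer approximation goes back to Fagin [4] and to Che, Tung and Wang [3].

The closest work is that of Gast and Van Houdt [5], whose model we use. They derive it for Markovian arrivals. Under IRM they also prove that the transient behavior of large caches converges to a system of differential equations whose fixed point is this model. Their formulas evaluate a given workload. Our contribution is to extract from them sharp bounds over all popularity laws, and the limit in $k$.

Li et al. [6] study the stationary law and the mixing time of the exact $k$-LRU chain. Jelenković and Radovanović [7] show that a related insertion rule is nearly optimal for Zipf exponents above one. Carlsson and Eager [8] give worst-case cost bounds for insertion after several requests, when storage is rented rather than limited.

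Distribution-free comparisons under IRM have traditionally concerned miss probabilities, from Franaszek and Wagner [9] to recent work on LRU [10]. Such bounds do not separate policies when $h$ is small, since every policy then has a miss probability within a factor $1/(1-h)$ of the optimum.

The relative-entropy potential of Appendix F is borrowed from the analysis of mirror descent [11].

## VII. Conclusions

Under IRM and Che's approximation, the second stage of $k$-LRU turns a polynomial worst-case loss against LFU into a logarithmic one. Further stages of equal size improve the guarantee only in proportion to $\ln k$. For fixed $k$ and small $h$, the same improvement is obtained by shrinking a single list. Under renewal traffic, the limit of many stages is decided by the tails of the inter-request times. We leave open whether the exact policy, at fixed cache size under IRM, tends to LFU as $k\to\infty$.

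## Appendix

### A. Proof of the lower bounds in Theorems IV.1 and IV.2

**Reduction.** Let $g$ be the smallest index with $p_k(g)<1-\eta$. If there is no such $g\le C$, then $h_k\ge(1-\eta)h$ and we are done. Otherwise put $f=(C-g+1)/C$.

If $f<\eta$ or $\lambda_g<\eta h/C$, then $\sum_{m=g}^C\lambda_m\le\eta h$. Hence $h_k\ge(1-\eta)^2h$, which implies both bounds. We may therefore assume
$$f\ge\eta,\qquad\lambda_g\ge\eta h/C.\tag{8}$$

We apply Lemma 2 to $L=\{g,\dots,M\}$ and write $\mu=\mu_k$. Note that $\mu_j\le\lambda_g$ for all $j$, and that $W_k\ge fC$.

Let $H=\sum_{m<g}\lambda_m$, so that $H\ge(1-f)C\lambda_g$. We have $h\le H+fC\lambda_g$ and $h_k\ge(1-\eta)(H+fC\mu)$. The quotient $(H+fC\mu)/(H+fC\lambda_g)$ is non-decreasing in $H$, so
$$\frac{h_k}{h}\ge(1-\eta)\Big(1-f+f\frac{\mu}{\lambda_g}\Big).\tag{9}$$

Suppose that $X\ge1$ and $D\ge1+\ln X$ satisfy $\mu T_k\ge\ln(fX)$ and $\lambda_gT_k\le D$. Then $\mu/\lambda_g\ge\ln(fX)/D$. Using $f\ln f\ge f-1$ in (9), we obtain
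$$\frac{h_k}{h}\ge(1-\eta)\frac{(1-f)(D-1)+f\ln X}{D}\ge(1-\eta)\frac{\ln X}{D}.\tag{10}$$

It remains to find $X$ and $D$. Since $p_k(g)<1-\eta$ and $n_k\ge1$, equation (4) gives
$$e^{\lambda_gT_k}\le n_k(g)/\eta.\tag{11}$$

**Theorem IV.2 i).** Take $X=\sum_{j\le k}C/W_j\ge K$. By (6), $\mu T_k\ge\ln(fX)$.

Since $\omega_j/\lambda_m$ is non-decreasing in $\lambda_m$ and the rates sum to one,
$$W_j\le\sum_{m\in L}\omega_j(m)\le\omega_j(g)/\lambda_g .$$
Thus $1/p_j(g)\le1+1/(\lambda_gW_j)$. By (2) and (8),
$$n_k(g)\le k+\frac{X}{\eta h}\le\frac{2X}{\eta h}.$$
By (11) we can take $D=\ln(2eX/(\eta^2h))$. With this choice $\ln X/D$ increases with $X$, so (10) proves the claim.

**Theorem IV.1 i).** With equal sizes, $fC\le W_j\le C$ for every $j$. Lemma 2 then gives
$$\mu T_k\ge\ln(fk),\qquad e^{\lambda_gT_j}\ge1+(j-1)\eta,\qquad\ln B(\mu)\le\lambda_gT_k+\ln\frac1\eta.\tag{12}$$
By (9) we may assume $\mu<(1-\eta)\lambda_g$.

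Since $T_1\ge C$, we have $1/p_1(g)\le1+1/(\lambda_gT_1)\le1+1/(\eta h)$. Hence (5) and (11) yield
$$\lambda_gT_k\le\ln N+\ln B(\lambda_g)+2\ln\frac1\eta.\tag{13}$$

We now absorb the term $\ln B(\lambda_g)$. Let $u_j=e^{-\lambda_gT_j}$, and choose $j_0=j_0(\eta)$ with $(1+(j_0-1)\eta)^{-\eta}\le\eta$. For $j\ge j_0$, (12) gives
$$u_j=u_j^{\eta}\,u_j^{1-\eta}\le\eta\,e^{-\mu T_j}.$$
By convexity, $-\ln(1-u_j)\le-\eta\ln(1-e^{-\mu T_j})$. For $2\le j<j_0$, (12) gives $-\ln(1-u_j)\le\ln(1+1/\eta)$. Summing over $j$,
$$\ln B(\lambda_g)\le j_0\ln(1+1/\eta)+\eta\ln B(\mu).$$

Combine this with (13) and the last inequality in (12). We get $(1-\eta)\lambda_gT_k\le\ln N+A$, where $A\ge1$ depends only on $\eta$. Now apply (10) with $X=k$ and $D=(\ln N+A)/(1-\eta)$. ∎

### B. Proof of the upper bounds in Theorems IV.1 and IV.2

Fix $\eta\in(0,1)$ and put $r=(1-\eta)\ln(1/h)/\ln K$. We construct a two-class law with $h_k\le(1+o(1))h/r$ as $h\to0$, uniformly in $k$ and in the sizes. If $r\le1$, any two-class law works.

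Otherwise $K<1/h$ and $r\le\log_2(1/h)$. Take $J=\lceil rC(1-h)/h\rceil$. For $h<1/2$ we have $C/J\le2h$, and $r'=\lambda/\delta$ lies in $[r,r+2h]$.

Let $s_j=C\,p_j(\mathrm{hot})/C_j$ be the share of stage $j$ held by hot objects. A background object then has $p_j=C_j(1-s_j)/J\le2h$. We show by induction that, for small $h$,
$$s_j\le\xi:=2h^\eta\qquad\text{for all }j.$$

Since $p_1/\lambda_m$ decreases with $\lambda_m$, we have $s_1\le h$. Suppose the claim holds for the stages before $j$. Applying (3) to a background object,
$$e^{\delta T_j}\le\frac1{1-2h}\sum_{i\le j}\frac{C_j(1-s_j)}{C_i(1-s_i)}\le\frac{K}{(1-2h)(1-\xi)}.$$
Moreover $K^{r'}\le h^{\eta-1-2h}$. Therefore (4) gives
$$s_j\le s_1e^{r'\delta T_j}\le h^\eta\cdot h^{-2h}\big[(1-2h)(1-\xi)\big]^{-r'}.$$
The factor multiplying $h^\eta$ tends to one uniformly, because $r'=O(\ln(1/h))$. This closes the induction.

We conclude that $h_k\le h\xi+C\delta\le(h/r)(1+r\xi)$, and $r\xi\to0$. Choosing $\eta$ small proves Theorem IV.2 ii).

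For Theorem IV.1 ii) we have $K=k$. If $k\ge1/h$, then $N\le2k$ and the bound $h_k\le h$ suffices for large $N$. If $k<1/h$, then $1/h\ge N/2$ and Theorem IV.2 ii) applies. ∎

### C. Proof of Proposition 1

For LRU, use $T_1\ge C$, the inequality $1-e^{-x}\ge x/(1+x)$, and convexity of $x^2/(1+x)$:
$$h_1\ge\sum_{m\le C}\frac{C\lambda_m^2}{1+C\lambda_m}\ge\frac{h^2}{1+h}.$$

In [1], the odds of a hit are $q(e^{\lambda_mT}-1)$ for $q$-LRU and $\lambda_mT$ for FIFO and RANDOM. Set $q=1$ for LRU, FIFO and RANDOM. In all cases the odds lie between $q\lambda_mT$ and $q(e^{\lambda_mT}-1)$.

For a two-class law, the background odds are at most $C/(J-C)$. Hence $\limsup_{J\to\infty}\lambda T\le h/(q(1-h))$. The hit probability is at most $hq(e^{\lambda T}-1)+C\delta$. Letting $J\to\infty$ proves i) and ii).

The 2-RANDOM model has the insertion rule of 2-LRU and exponential sojourn times of means $T_1,T_2$. In particular $p_1=\lambda_mT_1/(1+\lambda_mT_1)$. Let $\pi_{ab}$ be the stationary law of an object's presence indicators in the two stages. Flow balance for stage 2 and for state $(1,0)$ gives
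$$p_2=\lambda_mT_2\,\pi_{10},\qquad p_1\pi_{00}\le\pi_{10}\le p_1 .$$

Take $J=\lceil Ch^{-3/2}\rceil$. As in Appendix B, $p_1(\mathrm{hot})\le h$. A background object therefore has $p_1\ge(1-h)C/J$. It also has $p_2\le C/J$ and $\pi_{00}\ge1-2C/J$. It follows that $\delta T_2\le1+o(1)$.

Hence $p_2(\mathrm{hot})\le\lambda T_2h\le(1+o(1))h^{1/2}$. The background contributes at most $C\delta\le h^{3/2}$ to the hit probability, which proves iii). ∎

### D. Proof of Proposition 2

Let $c=C/M$ and $\kappa=\min(\alpha,1-\alpha)/2$. From $\lambda_m\asymp m^{-\alpha}M^{\alpha-1}$ we obtain, for each fixed $a>0$,
$$h\asymp C\lambda_C\asymp c^{1-\alpha},\qquad\sum_{m>aC}\lambda_m^2=O(\lambda_Cc^\kappa).$$
Also $T_1=O(C)$, because $C\ge M(1-e^{-\lambda_MT_1})$. Hence
$$h_1\le\sum_{m\le aC}\lambda_m+T_1\sum_{m>aC}\lambda_m^2=O(a^{1-\alpha}h)+o(h).$$
Letting $a\to0$ gives $h_1/h\to0$.

Now fix $k\ge2$ and $\eta$, and define $g$ and $f$ as in Appendix A. It suffices to show that (8) cannot hold along a subsequence. Suppose it does.

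Since $p_k(m)<1-\eta$ for $g\le m\le C$, we have $\sum_{m>C}p_k(m)\ge\eta^2C$. In the proof of Theorem IV.2 i) we now have $X\le k/\eta$, so
$$y:=\lambda_gT_k\le\ln(1/h)+O(1).$$

For $m>aC$ we have $\lambda_mT_k\le a^{-\alpha}y$. By (4),
$$\sum_{m>aC}p_k(m)\le T_1T_k\,e^{a^{-\alpha}y}\sum_{m>aC}\lambda_m^2=O\big(C\ln(1/h)\,h^{-a^{-\alpha}}c^\kappa\big).$$
This is $o(C)$ for a sufficiently large fixed $a$.

For $C<m\le aC$ and large $C$, we have $\lambda_m\le\theta\lambda_g$ with $\theta=(1-\eta/2)^\alpha<1$. The two relations in (4) give, respectively,
$$p_k(m)\le\omega_k(g)\,e^{-(1-\theta)y}\le\eta^{-1}e^{-(1-\theta)y},\qquad p_k(m)=O(he^{y}).$$
The smaller of these bounds tends to zero uniformly in $y$. Thus $\sum_{m>C}p_k(m)=o(C)$, a contradiction. ∎

### E. Proof of Proposition 3

Rescale time so that the rates are 4, 2 and 1, and label the objects by their rates. With $W_j=Jp_j(1)$, the size constraint is
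$$p_j(4)+3p_j(2)+W_j=3 .$$
All limits below are for $J\to\infty$.

**Early stages.** We have $p_1(\lambda)\sim3\lambda/J$ and $W_1\to3$. Fix $j\ge2$ and suppose $W_i\to3$ for $i<j$. Then (3) gives $e^{T_j}\le j+o(1)$, and (4) gives $p_j(2),p_j(4)=O(1/J)$. Hence $W_j\to3$, and (3) gives $e^{T_j}\to j$.

For arbitrary $j\ge2$ there are two cases. If $W_j\ge1$, then $e^{T_j}\ge j/3$ by (3). Otherwise $p_j(2)\ge1/3$, and $e^{2T_j}\ge1/(3p_1(2))$ by (4). So $e^{-2T_j}=O(j^{-2}+J^{-1})$ uniformly in $j$.

Since $k=o(J)$, (5) now gives, for $\lambda=2,4$,
$$\frac1{n_k(\lambda)}\sim\frac{3\lambda}{J}\prod_{j\ge2}(1-j^{-\lambda}).$$
That is, $1/n_k(2)\sim3/J$ and $1/n_k(4)\sim b/J$, where $b\ge12\big(1-\sum_{j\ge2}j^{-4}\big)>10$.

**Stages $k$ and $k+1$.** Since $p_j(2)\le p_j(4)$, we have $p_j(2)\le3/4$. So $e^{2T_j}\le1+3n_j(2)=O(J)$ for $j\le k+1$. By (5), $\ln n_k(1)$ is then at least of order $k/\sqrt J\asymp J^{1/4}$. Hence $W_k,W_{k+1}=o(J^{-2})$.

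Let $u_j=1-p_j(4)$, so that $p_j(2)=(2+u_j-W_j)/3$. For $j=k,k+1$, (4) gives in turn $e^{2T_j}\asymp J$, $u_j\asymp1/J$ and $p_j(2)\to2/3$.

**The increment.** Let $\Delta$ denote the change from stage $k$ to stage $k+1$. By (2),
$$\Delta\ln n(2)\sim\frac{9}{2J},\qquad\Delta\ln n(4)\sim\frac bJ .$$
With $x=e^{2T}-1$ we have $\omega(2)n(2)=x$ and $\omega(4)n(4)=x(x+2)$. Therefore
$$\Delta\ln\omega(4)=(2+o(1))\big(\Delta\ln\omega(2)+\Delta\ln n(2)\big)-\Delta\ln n(4).$$

Here $\Delta\ln\omega(2)=O(|\Delta u|)+o(J^{-2})$ and $|\Delta u|\asymp|\Delta\ln\omega(4)|/J$. It follows that $\Delta\ln\omega(4)\sim(9-b)/J<0$. So $\Delta u$ is positive and of order $J^{-2}$.

The hit rate equals $4p(4)+6p(2)+W=8-2u-W$, and therefore decreases. ∎

### F. Proof of Theorem V.1

Write $p^*_m=(1-w_m)^+$. By (2), $n_k\ge k$. If the increasing sequence $T_k$ were bounded, (1) would force all occupancies to vanish. Hence $T_k\to\infty$. Consequently $p_{\rm in}(k,m)-p_k(m)\to0$ and $\sum_mp_k(m)\to C$.

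**Objects with $w_m\in\{0,\infty\}$.** Split the catalogue into $S_0$, $S$ and $S_\infty$, according to whether $w_m$ is zero, finite and positive, or infinite. By assumption, $|S_0|\le C\le|S_0|+|S|$.

Let $m$ belong to an earlier class than $m'$ in this list. Then $F_k(m)\ge F_k(m')$ eventually, so $n_k(m)=O(n_k(m'))$ by (2). By (1), $\omega_k(m)/\omega_k(m')\to\infty$.

If some $m\in S_0$ had $p_k(m)$ bounded away from one along a subsequence, $p_k$ would vanish outside $S_0$. If some $m\in S_\infty$ had $p_k(m)$ bounded away from zero along a subsequence, $p_k$ would tend to one on $S_0\cup S$. Both contradict $\sum_mp_k(m)\to C$.

The theorem therefore holds outside $S$, and $\sum_Sp_k\to C':=\sum_Sp^*_m$. If $C'=0$ we are done. Otherwise $0<C'<|S|$. From now on all vectors and sums are indexed by $S$.

**A potential.** For $\ell\in\mathbb R^S$ let $\tilde p_m(\ell)=1/(1+e^{\ell_m-\nu})$, where $\nu=\nu(\ell)$ is chosen so that $\sum_m\tilde p_m=C'$. The function $\nu$ is smooth and 1-Lipschitz in the maximum norm, so $\tilde p$ is Lipschitz.

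Let $d$ be the relative entropy between Bernoulli laws, and set
$$V(\ell)=\sum_md(p^*_m\,\|\,\tilde p_m)=\text{const}+\sum_m\Big[\ln(1+e^{\nu-\ell_m})-p^*_m(\nu-\ell_m)\Big].$$
The partial derivative of the right side in $\nu$ vanishes. Hence $\nabla V=p^*-\tilde p$.

Take $\ell_k(m)=\ln(w_mn_k(m))$. By (1),
$$p_k(m)=\frac1{1+G(T_k)e^{\ell_k(m)}}+o(1).$$
The fraction differs from $\tilde p_m(\ell_k)$ with the same sign for all $m$, and these differences sum to $o(1)$. Therefore $p_k-\tilde p(\ell_k)\to0$.

**The drift.** Put $v_m=w_m/(1-p_k(m))$. By (1) and (2),
$$\frac{n_{k+1}}{n_k}=1+\frac{1-F_k}{F_k(1-p_k)}=\frac1{n_k}+\frac1{F_k}\to1 .$$
So $\ell_{k+1}(m)-\ell_k(m)=(1+o(1))\,G(T_k)\,v_m$. The step size $\sigma_k=G(T_k)\sum_mv_m$ tends to zero. Also $\sum_k\sigma_k=\infty$, because $n_k\to\infty$. Since $\nabla V$ is bounded and Lipschitz,
$$V(\ell_{k+1})-V(\ell_k)=G(T_k)\sum_m\big(p^*_m-p_k(m)\big)v_m+o(\sigma_k).\tag{14}$$

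Checking the cases $w_m<1$ and $w_m\ge1$ separately, we find
$$\big(p^*_m-p_k(m)\big)(v_m-1)\le-\frac{(p_k(m)-p^*_m)^2}{1-p_k(m)}.$$
Since $\sum_m(p^*_m-p_k(m))\to0$, the sum in (14) is at most $-Q_k+o(1)$, where
$$Q_k=\sum_m\frac{(p_k(m)-p^*_m)^2}{1-p_k(m)}.$$

Let $\beta=\min_m(1-p^*_m)>0$ and $w=\sum_mw_m$. Suppose that $\|p_k-p^*\|_2\ge\eta>0$. If $1-p_k(m)\ge\beta/2$ for every $m$, then $Q_k\ge\eta^2$ and $\sum_mv_m\le2w/\beta$. Otherwise, the term with the largest $p_k(m)$ alone gives $Q_k\ge\beta^2\sum_mv_m/(4w)$.

In both cases $Q_k\ge c_\eta\sum_mv_m$ for some $c_\eta>0$ independent of $k$. As $\sum_mv_m\ge w$, equation (14) gives, for all large $k$,
$$\|p_k-p^*\|_2\ge\eta\quad\Longrightarrow\quad V(\ell_{k+1})-V(\ell_k)\le-\tfrac12c_\eta\sigma_k.\tag{15}$$

**Convergence.** Fix $\varepsilon>0$. Since $V\to0$ as $\tilde p\to p^*$, there is $\eta>0$ such that $V(\ell_k)\ge\varepsilon$ implies $\|p_k-p^*\|_2\ge\eta$ for large $k$.

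By (15), $V\ge0$ and $\sum_k\sigma_k=\infty$, the potential falls below $\varepsilon$ infinitely often. Its increments tend to zero, and for large $k$ it decreases whenever it is at least $\varepsilon$. Hence $\limsup_kV(\ell_k)\le\varepsilon$.

Thus $V(\ell_k)\to0$. Pinsker's inequality gives $\tilde p(\ell_k)\to p^*$, and so $p_k\to p^*$. ∎
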